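# Networks with unicyclic components: an exact polyhedral description and the size of its formulations

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

This paper describes the convex hull of the spanning subgraphs of an $n$-vertex graph whose components are unicyclic and whose cycles have more than $p$ edges. A cut formulation with one variable per cycle is shown to be exact, for any family of allowed cycles and any upper bound on the number of components. For the girth constraint, it leads to an extended formulation with $O(n^{p+4})$ inequalities. The exponent has the right order: on the complete graph, every extended formulation has $n^{\Omega(p)}$ inequalities when $p$ lies between an absolute constant and $n^{1/100}$. Nevertheless, a minimum weight network can be computed in time $p^{O(p)}n^{O(1)}$.

Keywords: *Network Design, polyhedra, extended formulations, parameterized complexity*

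---

## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices and let $p\ge 2$. We consider the spanning subgraphs of $G$ in which every component has exactly one cycle, and this cycle has more than $p$ edges. Their convex hull is denoted by $P(G,p)$.

Ben-Ameur, Hadji and Ouorou [4, 5] introduced this polytope as a model for survivable telecommunication networks. They found several families of facets and built a cutting plane algorithm on them. Their description is partial, and two of their families are NP-hard to separate. Among the questions raised in [4] are the complexity for small $p$ and the effect of a constraint on the number of components.

The polytope lies between two classical ones. For $p=2$ it is the base polytope of the bicircular matroid [15]. For $p=n-1$ it is the traveling salesman polytope, whose extended formulations have exponential size [16]. An exact extended formulation is also known for the variant with no girth constraint in which given vertices must lie on cycles [3].

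We prove three results.

- **An exact description.** A cut formulation with one variable per cycle is exact for every graph and every family of allowed cycles (Theorem 3.3). For $P(G,p)$, we derive a formulation with $O(n^{p+4})$ inequalities (Theorem 3.4).
- **A matching lower bound.** There are constants $c_0>0$ and $p_0$ such that, for $p_0\le p\le n^{1/100}$, every extended formulation of $P(K_n,p)$ has at least $n^{c_0p}$ inequalities (Theorem 4.5). No complexity assumption is used.
- **An algorithm that beats every formulation.** For arbitrary weights, an optimal network can be computed in time $p^{O(p)}n^{O(1)}$ (Theorem 5.2).

All three results remain true under an upper bound on the number of components. For $p$ of order $\log n/\log\log n$, they show that optimization takes polynomial time while every extended formulation has superpolynomial size.

The exactness proof grows a dual solution along Kruskal's algorithm, in the spirit of [8, 10]. Lower bounds with a parameter in the exponent are known for independent sets of given size [9] and for approximations of the matching polytope [18]. Our proof follows the lifting method of [6, 11, 14], which passes from Sherali–Adams lower bounds to arbitrary linear programs. The rectangle approximations of [11, 14] concern independent inputs. Here a network is almost tight for one of our inequalities only if it contains almost all of a large forest described by that inequality. We therefore prove an approximation theorem for strongly correlated inputs (Proposition 4.2).

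Section 2 introduces the notation and the formulation. Exactness is proved in Section 3 and the lower bound in Section 4. The algorithm is given in Section 5.

## 2 Notation and Mathematical Formulation

Throughout, $G$ is simple and connected. Let $\mathcal C$ be a nonempty family of cycles of $G$, and let $k\ge1$ be an integer. A *network* is a set $F\subseteq E$ such that $(V,F)$ has at most $k$ components, each containing exactly one cycle, which belongs to $\mathcal C$. The convex hull of the incidence vectors of networks is $P(G,\mathcal C,k)$.

A cycle is *long* if it has more than $p$ edges. When $\mathcal C$ is the family of long cycles we write $P(G,p,k)$, so that $P(G,p)=P(G,p,n)$.

An *extended formulation* of a polytope $P$ is a linear system whose solution set projects onto $P$. The least number of inequalities in such a system is $\mathrm{xc}(P)$. For a vector $z$ and a set $A$ of indices, $z(A)=\sum_{e\in A}z_e$. Each edge $uv$ gives two arcs $(u,v)$ and $(v,u)$, both of weight $w_{uv}$. The set of arcs leaving $S\subseteq V$ is $\delta^+(S)$. A path or a cycle *meets* $S$ if it has a vertex in $S$, and *misses* $S$ otherwise.

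We use a variable $y_{uv}\ge0$ for each arc and a variable $\lambda_C\ge 0$ for each $C\in\mathcal C$:

$$x_{uv}=y_{uv}+y_{vu}+\sum_{C\ni uv}\lambda_C,\qquad uv\in E, \tag{1}$$

$$y(\delta^+(v))+\sum_{C\ni v}\lambda_C=1,\qquad v\in V, \tag{2}$$

$$y(\delta^+(S))+\sum_{C\text{ meets }S}\lambda_C\ge 1,\qquad \emptyset\ne S\subseteq V, \tag{3}$$

$$\sum_{C\in\mathcal C}\lambda_C\le k. \tag{4}$$

Every network gives a solution: put $\lambda_C=1$ on its cycles and orient its other edges towards the cycles. Summing (2) shows that every solution satisfies $x(E)=n$. Adding a constant to all weights thus changes no comparison between solutions, and we always assume $w>0$.

## 3 A polyhedral study

Fix $w$ and a minimum spanning tree $T$. For $t\ge0$, let $\mathcal K_t$ be the partition of $V$ into the components formed by the edges of weight at most $t$. The members of these partitions are called *clusters*. They form a laminar family of at most $2n-1$ sets. Two vertices lie in the same member of $\mathcal K_t$ if and only if all edges of the path joining them in $T$ have weight at most $t$. In particular, every cluster induces a subtree of $T$.

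A forest is *rooted at* $Z\subseteq V$ if it is spanning and each of its trees contains exactly one vertex of $Z$. For $Z\neq\emptyset$, Kruskal's algorithm on $G/Z$ shows that the minimum weight of such a forest is

$$\mathrm{mst}(Z)=\int_0^\infty|\{S\in\mathcal K_t: S\cap Z=\emptyset\}|\,dt,$$

and that it is attained by a subset of $T$. For a cycle $C$, let $\kappa_t(C)$ be the number of members of $\mathcal K_t$ that it meets, and put

$$g(C)=w(C)+\mathrm{mst}(V(C))-w(T)=w(C)-\int_0^\infty(\kappa_t(C)-1)\,dt .$$

**Proposition 3.1** *We have $g(C)\ge\max_{e\in C}w_e$. Consequently, $C$ lies in one member of $\mathcal K_t$ for all $t\ge g(C)$, and*

$$\int_0^{g(C)+\eta}\kappa_t(C)\,dt=w(C)+\eta\qquad\text{for all }\eta\ge0. \tag{5}$$

*Proof.* Let $t_0=\max_{e\in C}w_e$. For $t\ge t_0$ we have $\kappa_t(C)=1$. For $t<t_0$, deleting the $j\ge1$ edges of $C$ of weight greater than $t$ leaves $j$ paths, each inside a member of $\mathcal K_t$. So $j\ge\kappa_t(C)$. Integrating gives $w(C)\ge t_0+\int_0^\infty(\kappa_t(C)-1)\,dt$. The rest follows from the definition of $g$. ∎

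A subfamily $\mathcal D\subseteq\mathcal C$ is *sufficient* if, for every $C\in\mathcal C$, the member of $\mathcal K_{g(C)}$ containing $C$ contains a cycle $C'\in\mathcal D$ with $g(C')\le g(C)$. The family $\mathcal C$ itself is sufficient.

**Proposition 3.2** *Given a sufficient family $\mathcal D$, one can compute in time polynomial in $n$ and $|\mathcal D|$ a network $F$, a number $\eta\ge0$, and numbers $\pi_S\ge0$ indexed by the clusters, such that:*

- *(a) for every arc $(u,v)$, $\ \sum_{S:\,u\in S,\,v\notin S}\pi_S\le w_{uv}$, with equality if $uv\in T$ lies inside a cluster $S_0$ with $\pi_{S_0}>0$;*
- *(b) for every $C\in\mathcal C$, $\ \sum_{S:\,C\text{ meets }S}\pi_S\le w(C)+\eta$;*
- *(c) $w(F)\le\sum_S\pi_S-k\eta$.*

*Proof.* List the cycles $C_1,C_2,\dots$ of $\mathcal D$ by nondecreasing $g$. Let $\tau_1=\infty$. For $i>1$, let $\tau_i$ be the least $t$ such that some member of $\mathcal K_t$ meets both $C_i$ and an earlier cycle.

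If at most $k$ of the numbers $\tau_i-g(C_i)$ are positive, let $I$ be the set of their indices and put $\eta=0$. Otherwise, let $I$ consist of the indices of the $k$ largest, and let $\eta$ be the next largest. Put $h_i=g(C_i)+\eta$. In both cases $1\le |I|\le k$, $\ \eta|I|=\eta k$, and

$$h_i\le\tau_i\ \ (i\in I),\qquad h_i\ge\tau_i\ \ (i\notin I).$$

The cycles indexed by $I$ are vertex-disjoint, since $\tau_i>0$ for $i\in I$. Let $Z$ be the set of their vertices. The network $F$ consists of these cycles and a minimum forest rooted at $Z$.

Call $S\in\mathcal K_t$ *active at time $t$* if it meets no $C_i$ with $h_i\le t$. Let $\pi_S$ be the total time during which $S$ is active. This is finite, since $V$ is not active after time $h_1$.

(a) At each time exactly one member of $\mathcal K_t$ contains $u$, and for $t\ge w_{uv}$ it contains $v$. This gives the inequality. Suppose that $uv\in T$ lies inside $S_0$, and that $S_0$ is active at time $t_0$. Then $w_{uv}\le t_0$. For $t<w_{uv}$, the member of $\mathcal K_t$ containing $u$ avoids $v$. It is also active, being a subset of $S_0$. This gives equality.

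(b) For $t\ge g(C)+\eta$, only one member of $\mathcal K_t$ meets $C$, and it is not active because $\mathcal D$ is sufficient. Now use (5).

(c) Fix $t$ and $S\in\mathcal K_t$. Suppose that $S$ is not active, and let $C_i$ be the first cycle meeting $S$. Then $h_i\le t$, so $C_i$ lies in $S$. Hence $\tau_i>t\ge h_i$, which forces $i\in I$. So every member of $\mathcal K_t$ disjoint from $Z$ is active.

Suppose next that $S$ meets $C_i$, where $i\in I$ and $t<h_i$. Then $t<\tau_i$, so $C_i$ is the first cycle meeting $S$. Thus $S$ is active, and $S$ determines $i$. The number of active clusters at time $t$ is therefore at least

$$|\{S\in\mathcal K_t:S\cap Z=\emptyset\}|+\sum_{i\in I:\ t<h_i}\kappa_t(C_i).$$

Integrating and using (5), we get $\sum_S\pi_S\ge \mathrm{mst}(Z)+\sum_{i\in I}(w(C_i)+\eta)=w(F)+k\eta$. ∎

**Theorem 3.3** *For every $G$, $\mathcal C$ and $k$, the nonnegative solutions of (1)–(4) project onto $P(G,\mathcal C,k)$. Moreover, the network $F$ of Proposition 3.2 has minimum weight.*

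*Proof.* Take any solution and any $w>0$. By (a), (b), (3), (4) and (c),

$$w\cdot x\ \ge\ \sum_S\pi_S\Big(y(\delta^+(S))+\sum_{C\text{ meets }S}\lambda_C\Big)-\eta\sum_C\lambda_C\ \ge\ \sum_S\pi_S-k\eta\ \ge\ w(F).$$

So no linear function separates $x$ from $P(G,\mathcal C,k)$. Every network gives a solution, and both claims follow. ∎

There may be exponentially many long cycles. To get a small formulation, we keep $p$ edges of each cycle and replace the rest by a flow.

**Theorem 3.4** *For all $p\ge2$ and $k\ge1$, the polytope $P(G,p,k)$ has an explicit extended formulation with $O(n^{p+4})$ inequalities.*

*Proof.* For each directed path $Q=(v_0,\dots,v_p)$ of $G$, take a variable $\lambda_Q\ge0$ and a flow $\varphi^Q\ge0$ of value $\lambda_Q$ from $v_p$ to $v_0$ in $G-\{v_1,\dots,v_{p-1}\}$. Take also $y\ge0$, and impose

$$x_{uv}=y_{uv}+y_{vu}+\sum_{Q\ni uv}\lambda_Q+\sum_Q(\varphi^Q_{uv}+\varphi^Q_{vu}),\qquad x(E)=n,\qquad\sum_Q\lambda_Q\le k.$$

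Build an auxiliary digraph with a sink. It contains $V$, with arc capacities $y$. For each $Q$ it contains a copy $V^Q$ of $V$, with arc capacities $\varphi^Q$, and a node $o_Q$. Uncapacitated arcs go from each $v\in V$ to its copy in $V^Q$, and from the copies of $v_0,\dots,v_p$ in $V^Q$ to $o_Q$. An arc of capacity $\lambda_Q$ goes from $o_Q$ to the sink. As in the formulation of arborescences in [19], we require for each $v\in V$ separately a unit flow from $v$ to the sink. There are at most $n^{p+1}$ paths $Q$, so the system has size $O(n^{p+4})$.

Every network gives a solution. Orient each of its cycles, let $Q$ consist of $p$ consecutive arcs, and let $\varphi^Q$ consist of the others. The flow from $v$ follows $y$ to a cycle, enters the corresponding copy $V^Q$, and follows the cycle until it reaches $Q$.

Conversely, take any solution and a nonempty set $S\subseteq V$. Consider the cut whose source side consists of $S$, of $V^Q\cup\{o_Q\}$ for each $Q$ meeting $S$, and of the copy of $S$ in $V^Q$ for each other $Q$. It gives

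$$y(\delta^+(S))+\sum_{Q\text{ meets }S}\lambda_Q+\sum_{Q\text{ misses }S}\varphi^Q(\delta^+(S))\ge1. \tag{6}$$

Let $w>0$ and apply Proposition 3.2 to the long cycles. We claim that for each $Q$,

$$\lambda_Q\,(w(Q)+\eta)+w\cdot\varphi^Q\ \ge\ \lambda_Q\sum_{S:\,Q\text{ meets }S}\pi_S+\sum_{S:\,Q\text{ misses }S}\pi_S\,\varphi^Q(\delta^+(S)). \tag{7}$$

Together with (a), (6) and (c), this gives $w\cdot x\ge w(F)$ as before, and finishes the proof.

To prove (7), give each arc $(u,v)$ the length $\ell_{uv}=w_{uv}-\sum\pi_S$, where the sum is over the clusters missed by $Q$ that contain $u$ and not $v$. By (a), $\ell\ge0$, so we may assume $\lambda_Q>0$. Let $R$ be an $\ell$-shortest path from $v_p$ to $v_0$ avoiding $v_1,\dots,v_{p-1}$, chosen with as few edges outside $T$ as possible.

Let $S$ be a cluster missed by $Q$, with $\pi_S>0$. Every cluster meeting $S$ without containing it is a subset of $S$, and so is missed by $Q$. By the equality in (a), the edges of $T$ inside $S$ have length zero in both directions. If $R$ left $S$ twice, we could replace its part between its first and last vertices in $S$ by the path of $T$. This would not increase its length, and would remove an edge outside $T$. So $R$ leaves $S$ exactly once if it meets $S$.

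Now $Q\cup R$ is a long cycle, and (b) becomes

$$w(Q)+\eta+\ell(R)\ge\sum_{S:\,Q\text{ meets }S}\pi_S.$$

Flow decomposition gives $\ell\cdot\varphi^Q\ge\lambda_Q\,\ell(R)$, and (7) follows. ∎

## 4 The size of extended formulations

We now show that the exponent must grow linearly with $p$. We use a family of valid inequalities with coefficients 0, 1 and 2. They have the same shape as the inequalities $2x(A)+x(A,B)\le2|A|+|B|-2$ of [4].

**Proposition 4.1** *Let $\Gamma$ be a simple graph on $\nu$ vertices, and let $(T_u)_{u\in V(\Gamma)}$ be vertex-disjoint trees in $K_n$. Let $W$ be the set of their vertices and $E_0$ the set of their edges. Let $E_1$ be the set of all edges between $T_u$ and $T_{u'}$ with $uu'\in E(\Gamma)$. Suppose that each path in these trees has at most $L$ vertices and each cycle of $\Gamma$ has at most $L'$ vertices, where $L'\ge2$ and $LL'\le p$. Then the following inequality is valid for $P(K_n,p)$:*

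$$2x(E_0)+x(E_1)\le 2|W|-\nu-1. \tag{8}$$

*Proof.* A network $F$ satisfies $|F\cap E_0|\le|W|-\nu$ and $|F\cap(E_0\cup E_1)|\le|W|$. Suppose that both are equalities. Then $F\supseteq E_0$, and $F\cap(E_0\cup E_1)$ contains a cycle $C$. Every path of $F$ between two vertices of $C$ lies in $C$. Hence $C$ intersects each tree in a single path or not at all. Contracting these paths leaves a cycle of $\Gamma$ or a closed walk of length two. So $|C|\le LL'\le p$, a contradiction. ∎

### 4.1 Rectangles under correlated distributions

A *$d$-junta* on a product set is a function of at most $d$ coordinates. A *conical $d$-junta* is a sum of nonnegative $d$-juntas. The zero function counts as one for every integer $d$. We write $\rho(A)$ for the measure of a set $A$ under the uniform distribution. Norms $\|\cdot\|_2$ and unmarked expectations also refer to the uniform distribution.

Let $X,Y,\Sigma$ be finite sets. For each $\sigma\in\Sigma$, let $\mu_\sigma$ be a distribution on $X\times Y$ with uniform marginals such that, for all real functions $f$ on $X$ and $f'$ on $Y$,

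$$\big|\mathbb E_{\mu_\sigma}[f(a)f'(b)]-\mathbb Ef\;\mathbb Ef'\big|\le\gamma\,\|f\|_2\,\|f'\|_2. \tag{9}$$

For $z\in\Sigma^m$, let $\mu_z$ be the product of the $\mu_{z_i}$. The next proof uses the splitting of a set into spread pieces that appears in [11, 12, 14].

**Proposition 4.2** *Suppose that $\theta=7m\gamma^{1/5}$ lies in $(0,1]$. For all $A\subseteq X^m$, $B\subseteq Y^m$ and every integer $d$, there is a conical $d$-junta $J$ such that*

$$|\mu_z(A\times B)-J(z)|\le\theta^d\,(\rho(A)\rho(B))^{1/4}\qquad\text{for all }z\in\Sigma^m.$$

*Proof.* Keep $m$ and $\theta$ fixed. We prove the statement for any number of coordinates up to $m$, by induction on $d$. Put $\psi=(\rho(A)\rho(B))^{1/4}$. For $d\le0$ take $J=0$, since $\mu_z(A\times B)\le\min(\rho(A),\rho(B))\le\psi$.

Let $d\ge1$ and $K=\gamma^{-4/5}$, so that $K^{-1/4}=\gamma K=\theta/(7m)$. For a set $I$ of coordinates and $\alpha\in X^I$, let $A_\alpha$ be the set of assignments to the other coordinates that extend $\alpha$ to a member of $A$. Call $A$ *spread* if $\rho(A_\alpha)\le K^{|I|}\rho(A)$ for all $I$ and $\alpha$.

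Put $A^1=A$. While $A^j$ is not spread, choose a violating pair $(I_j,\alpha_j)$, and obtain $A^{j+1}$ by removing all extensions of $\alpha_j$. The chosen pairs are distinct and $I_j\neq\emptyset$. The process ends with a spread set $A^*$, possibly empty. Define $B^*$ in the same way. We approximate separately the three sets

$$(A\setminus A^*)\times B,\qquad A^*\times(B\setminus B^*),\qquad A^*\times B^*.$$

*The first two sets.* Let $r_j=\rho(A^j)$ and $s_j=\rho(A^j_{\alpha_j})$. Then $r_j-r_{j+1}=|X|^{-|I_j|}s_j$ and $s_j>K^{|I_j|}r_j$. Hence

$$|X|^{-|I_j|}\sqrt{s_j}\ \le\ K^{-|I_j|/2}\,\frac{r_j-r_{j+1}}{\sqrt{r_j}}\ \le\ 2K^{-|I_j|/2}\big(\sqrt{r_j}-\sqrt{r_{j+1}}\big). \tag{10}$$

Writing $\mu_z$ also for the products over subsets of the coordinates, we have

$$\mu_z((A\setminus A^*)\times B)=\sum_j\sum_{\beta\in Y^{I_j}}\mu_z(\alpha_j,\beta)\;\mu_z(A^j_{\alpha_j}\times B_\beta).$$

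The first factor is a nonnegative function of the coordinates in $I_j$. Approximate the second by induction, with $d-|I_j|$ in place of $d$. This gives a conical $d$-junta.

Fix $I\ne\emptyset$. By the Cauchy–Schwarz inequality and the uniformity of the marginals, the terms with $I_j=I$ contribute an error of at most

$$\theta^{d-|I|}\Big(\sum_{j:\,I_j=I}|X|^{-|I|}\sqrt{s_j}\Big)^{1/2}\Big(\sum_{\beta\in Y^I}|Y|^{-|I|}\sqrt{\rho(B_\beta)}\Big)^{1/2}.$$

Here we used that the $\alpha_j$ with $I_j=I$ are distinct. By (10) and the concavity of the square root, this is at most

$$\sqrt2\,\theta^{d-|I|}K^{-|I|/4}\psi=\sqrt2\,(7m)^{-|I|}\theta^d\psi.$$

The sum over $I\neq\emptyset$ is at most $\frac{\sqrt2}{6}\theta^d\psi$. The same bound holds for the second set, by symmetry.

*The third set.* Write the density of $\mu_\sigma$ with respect to the uniform distribution as $1+e_\sigma$. By (9), the bilinear form with kernel $e_\sigma$ has norm at most $\gamma$. Expanding the product of the densities gives $\mu_z(A^*\times B^*)=\sum_IH_I(z)$, where

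$$H_I(z)=\mathbb E_{\alpha\in X^I,\,\beta\in Y^I}\Big[\rho(A^*_\alpha)\,\rho(B^*_\beta)\prod_{i\in I}e_{z_i}(\alpha_i,\beta_i)\Big].$$

The function $H_I$ depends only on the coordinates in $I$, and $H_\emptyset=\rho(A^*)\rho(B^*)\le\psi$.

The function $\alpha\mapsto\rho(A^*_\alpha)$ has mean $\rho(A^*)$ and maximum at most $K^{|I|}\rho(A^*)$. So its norm is at most $K^{|I|/2}\rho(A^*)$, and likewise for $B^*$. Operator norms multiply under tensor products. Therefore

$$\|H_I\|_\infty\le(\gamma K)^{|I|}H_\emptyset,\qquad \sum_{|I|=i}\|H_I\|_\infty\le(\theta/7)^iH_\emptyset.$$

It follows that

$$\sum_{|I|\le d}H_I=\Big(H_\emptyset-\sum_{1\le|I|\le d}\|H_I\|_\infty\Big)+\sum_{1\le|I|\le d}\big(H_I+\|H_I\|_\infty\big)$$

is a conical $d$-junta, and that the remaining terms total at most $\frac16\theta^d\psi$ in absolute value.

The three errors add up to at most $\frac{2\sqrt2+1}{6}\theta^d\psi\le\theta^d\psi$. ∎

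We apply this to points and lines. Let $q\ge8$ be an odd power of 2, and let $X=Y=\mathbb F_q^2$. The *point* $a=(a_1,a_2)$ lies on the *line* $b=(b_1,b_2)$ if $a_2+b_2=a_1b_1$. Two distinct lines have at most one common point.

Fix an $\mathbb F_2$-linear map from $\mathbb F_q$ onto $\Sigma=\{0,1\}^3$. The *label* of an incident pair $(a,b)$ is the image of $(a_1+b_1)^3$. Let $\mu_\sigma$ be uniform on the incident pairs with label $\sigma$.

**Proposition 4.3** *These distributions have uniform marginals and satisfy (9) with $\gamma=16/\sqrt q$.*

*Proof.* Since $3$ does not divide $q-1$, cubing permutes $\mathbb F_q$. So each point and each line belongs to exactly $q/8$ pairs with label $\sigma$, and the marginals are uniform.

Let $\chi(t)=(-1)^{\mathrm{Tr}(t)}$. Expanding the two conditions defining $\mu_\sigma$ in characters, its density is

$$\sum_{s\in\mathcal A}\ \sum_{t\in\mathbb F_q}\pm\,\chi(ta_2)\,\chi(tb_2)\,\chi\big(s(a_1+b_1)^3+ta_1b_1\big).$$

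Here $\mathcal A$ is an additive subgroup of order 8, the sign depends only on $s$ and $\sigma$, and the term $s=t=0$ equals 1.

For $(s,t)\neq(0,0)$, consider the last factor as a $q\times q$ matrix in $(a_1,b_1)$. Up to signs of rows and columns, its entries are

$$\chi(sa_1^2b_1+sa_1b_1^2+ta_1b_1)=\chi\big((s^2a_1^4+t^2a_1^2+sa_1)\,b_1^2\big),$$

because the trace is invariant under squaring. The polynomial in $a_1$ is nonzero of degree at most 4. So each row is equal to at most four rows, itself included, and is orthogonal to the others. The matrix thus has spectral norm at most $2\sqrt q$.

Put $f_t(a_1)=\mathbb E_{a_2}[f(a_1,a_2)\chi(ta_2)]$, and define $f'_t$ in the same way. The left side of (9) is at most $8\cdot\frac{2}{\sqrt q}\sum_t\|f_t\|_2\|f'_t\|_2$. We conclude by the Cauchy–Schwarz inequality and Parseval's identity. ∎

### 4.2 A graph without almost spanning cycles

We use the following consequence of the theorem of Grigoriev [13] and Schoenebeck [17]. There is $\varepsilon_0>0$ such that a random 3-CNF formula with $N$ variables and $1000N$ clauses has the following property with probability $1-o(1)$. There is a linear functional $\tilde{\mathbb E}$ on the span of the $\varepsilon_0N$-juntas on $\{0,1\}^N$ which maps the constant 1 to 1, is nonnegative on nonnegative $\varepsilon_0N$-juntas, and vanishes on the indicator of the violation of each clause.

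For an assignment $\xi$, let $\mathrm{viol}(\xi)$ be the number of violated clauses. Let $\xi_c\in\Sigma$ be the restriction of $\xi$ to the three variables of clause $c$.

**Proposition 4.4** *There is $\varepsilon\in(0,1/2)$ such that, for every large $N$, there are a 3-CNF formula and a simple graph $\Gamma$ with the following properties. The formula has at most $N$ variables and $M$ clauses, where $N\le M\le1000N$. The graph has $\nu\le60M$ vertices, partitioned into nonempty blocks $V_c$ indexed by the clauses. Moreover:*

- *(i) some linear functional $\tilde{\mathbb E}$ on the span of the $\varepsilon N$-juntas is nonnegative on nonnegative $\varepsilon N$-juntas and satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\,\mathrm{viol}=0$;*
- *(ii) there are clauses $c(i)$ and vertices $u(i,\sigma)$, for $1\le i\le\nu$ and $\sigma\in\Sigma$, such that $i\mapsto u(i,\sigma)$ is a bijection from $\{i:c(i)=c\}$ onto $V_c$ for all $c$ and $\sigma$;*
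- *(iii) for every $\xi$, exactly $\mathrm{viol}(\xi)$ consecutive pairs of the cyclic sequence $\big(u(i,\xi_{c(i)})\big)_{1\le i\le\nu}$ are nonadjacent in $\Gamma$;*
- *(iv) every cycle of $\Gamma$ has at most $(1-\varepsilon)\nu$ vertices.*

*Proof.* Take the random formula above. By Hoeffding's inequality, every assignment violates at least $100N$ clauses, except with probability $2^Ne^{-1.25N}=o(1)$.

Let $D=10^6$, and delete the clauses containing a variable that occurs more than $D$ times. By Markov's inequality, each clause is deleted with probability at most $9000/D$. So with probability at least $0.8$, at most $50N$ clauses are deleted. Discard the unused variables. We obtain a formula satisfying (i), in which each variable occurs at most $D$ times and every assignment violates at least $M/20$ clauses.

We first build a digraph, using a standard type of gadget for Hamiltonicity. It has one *hub* for each variable and each clause, and the hubs are ordered cyclically. For each clause $c$, each variable $v$ of $c$ and each $s\in\{0,1\}$, it has a *switch* $(c,v,s)$. This is a path on three vertices, called left, middle and right, with arcs in both directions. The other arcs are as follows.

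- The *track* $(v,s)$ has arcs leading from the hub of $v$ through the switches $(c,v,s)$, in the order of the clauses, to the next hub. It enters each switch at the left and leaves it at the right.
- The hub of a clause $c$ has an arc to the right vertex of $(c,v,s)$ whenever the value $s$ of $v$ does not satisfy $c$.
- The left vertex of each switch of $c$ has arcs to the right vertices of the other switches of $c$, and to the hub following that of $c$.

To get $\Gamma$, replace each vertex $u$ by a path $u^-u^0u^+$, and each arc $(u,u')$ by the edge $u^+u'^-$. There are at most $20M$ vertices in the digraph, so $\nu\le60M$. The block $V_c$ consists of the vertices coming from the switches of $c$. Those coming from hubs are added to the first block.

Given $\xi$, visit the hubs in order. After the hub of $v$, follow the track $(v,\xi(v))$. After the hub of $c$, cross the three switches $(c,v,1-\xi(v))$ from right to left. Use an order depending only on $\xi_c$, and start with a variable satisfying $c$ if there is one. This lists every vertex once. The only missing arcs are those leaving the hubs of violated clauses. In the corresponding ordering of $V(\Gamma)$, position $i$ always lies in the same block $V_{c(i)}$, and the vertex there depends only on $\xi_{c(i)}$. This proves (ii) and (iii).

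For (iv), take a cycle of $\Gamma$ with more than six vertices that misses $t$ vertices. Call a vertex $u$ of the digraph *good* if $u^0$ is on the cycle, and call an arc *used* if its edge is on the cycle. At most $t$ vertices are not good. A good vertex has exactly one used entering arc and one used leaving arc. Two opposite arcs between good vertices cannot both be used, as they would close a cycle of length six.

So a switch with three good vertices is crossed either from left to right or from right to left. If a used arc enters its left vertex from outside, it is crossed from left to right, and the next arc of the track is used. If a used arc enters its right vertex from outside, it is crossed from right to left.

Call a variable $v$ good if its hub and all vertices of its switches are good. The used arc leaving its hub starts a track $(v,s)$, and we put $\xi(v)=s$. All switches of this track are crossed from left to right. Give arbitrary values to the other variables.

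Let $c$ be a clause whose hub and three variables are good. The used arc leaving its hub enters a switch $(c,v,s)$ at the right. So $\xi(v)\ne s$, and $\xi$ satisfies $c$. Each vertex that is not good affects at most $D$ clauses. Hence $Dt\ge M/20\ge\nu/1200$, and we take $\varepsilon=\min(\varepsilon_0,1/(1200D))$. ∎

### 4.3 The lower bound

**Theorem 4.5** *There are constants $c_0>0$ and $p_0$ such that $\mathrm{xc}(P(K_n,p,k))\ge n^{c_0p}$ whenever $p_0\le p\le n^{1/100}$ and $k\ge1$.*

*Proof.* Apply Proposition 4.4 with $N=\lfloor\varepsilon p/240000\rfloor$. Then $M\le\nu\le\varepsilon p/4$. Let $\Lambda$ be the least odd integer with $\nu\Lambda>p$. Since $\Lambda>4/\varepsilon$,

$$(1-\varepsilon)\nu(\Lambda+2)\le\nu(\Lambda-2)\le p. \tag{11}$$

Let $q$ be the largest odd power of 2 with $2pq^2\le n$, so that $q^2>n/(32p)$. We use the points, lines and labels of Proposition 4.3.

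Choose in $K_n$ a path $R(i,a)$ on $\Lambda$ vertices, called a *rod*, for each position $i\le\nu$ and each point $a$. Choose also a vertex $o(u,b)$ for each $u\in V(\Gamma)$ and each line $b$. All of these can be taken disjoint, since $\nu(\Lambda+1)q^2\le2pq^2\le n$.

For $u\in V_c$ and a line $b$, define a tree $T(u,b)$ as follows. For each point $a$ on $b$, let $\sigma$ be the label of $(a,b)$. Let $i$ be the position with $c(i)=c$ and $u(i,\sigma)=u$. Take the rod $R(i,a)$ and join its middle vertex to $o(u,b)$. Every path of the resulting tree has at most $\Lambda+2$ vertices. By (ii), for fixed $c$ and $b$ the trees $T(u,b)$, $u\in V_c$, are disjoint.

*The inequalities.* Let $\mathbf b=(b_c)\in Y^M$ be a choice of one line per clause. Take the trees $T_u=T(u,b_c)$, for all $c$ and $u\in V_c$. By (iv) and (11), they define a valid inequality (8).

*The networks.* Let $\mathbf a=(a_c)\in X^M$ be a choice of one point per clause. Link the rods $R(i,a_{c(i)})$, $1\le i\le\nu$, end to end into a cycle, using $\nu$ new edges. For every clause $c$, add all the trees $T(u,b)$ such that $u\in V_c$ and $b$ passes through $a_c$. Attach the remaining vertices as leaves to a vertex of the cycle. Call the result $F(\mathbf a)$.

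Each added tree contains exactly one rod of the cycle. Outside the cycle the added trees are disjoint, because two lines through $a_c$ have no other common point. So $F(\mathbf a)$ is connected and unicyclic, and its cycle has $\nu\Lambda>p$ edges. It is a network for every $k$.

*The slacks.* Let $\Delta(\mathbf a,\mathbf b)\in[0,2n]$ be the slack of $F(\mathbf a)$ in the inequality of $\mathbf b$. Fix an assignment $\xi$, put $z(\xi)=(\xi_c)\in\Sigma^M$, and take $(\mathbf a,\mathbf b)$ in the support of $\mu_{z(\xi)}$.

Then $F(\mathbf a)$ contains $E_0$, and the $i$-th rod of its cycle lies in the tree indexed by $u(i,\xi_{c(i)})$. The set $E_0$ and the $\nu$ linking edges already make $|W|$ edges, so $F(\mathbf a)$ has no other edge inside $W$. By (iii), exactly $\nu-\mathrm{viol}(\xi)$ linking edges belong to $E_1$. Therefore

$$\mathbb E_{\mu_{z(\xi)}}\Delta=\mathrm{viol}(\xi)-1. \tag{12}$$

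*The bound.* Let $r=\mathrm{xc}(P(K_n,p,k))+1$. By Yannakakis' factorization theorem [20], $\Delta$ is a sum of at most $r$ nonnegative matrices of rank one. Each has entries at most $2n$. Taking level sets of its two factors, each is a nonnegative combination of indicators of sets $A\times B$, with total coefficient at most $2n$.

Put $d=\lfloor\varepsilon N/3\rfloor$, $\gamma=16/\sqrt q$ and $\theta=7M\gamma^{1/5}$. Since $p\le n^{1/100}$,

$$(N+1)^3\theta=O\big(p^4(p/n)^{1/20}\big)=O(n^{-0.0095}).$$

This is at most $n^{-1/200}$ when $p_0$, and hence $n$, is large enough. In particular $\theta\le1$.

Apply Proposition 4.2 to each set $A\times B$ and use (12). A $d$-junta in $z(\xi)$ is a $3d$-junta in $\xi$. We obtain a conical $3d$-junta $J$ such that $f=J-(\mathrm{viol}-1)$ satisfies $\|f\|_\infty\le2nr\theta^d$.

By (i), $\tilde{\mathbb E}f\ge1$. On the other hand, $f$ has Fourier degree at most $3d$, and each of its Fourier coefficients has absolute value at most $\|f\|_\infty$. For a character $\chi$ of degree at most $3d$, the juntas $1\pm\chi$ are nonnegative, so $|\tilde{\mathbb E}\chi|\le1$. Hence

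$$1\le(N+1)^{3d}\cdot2nr\,\theta^d\le2nr\,n^{-d/200}.$$

As $d=\Omega(p)$, the theorem follows. ∎

**Corollary 4.6** *Let $2\le p(n)\le n-1$. Then $\mathrm{xc}(P(K_n,p(n)))$ is bounded by a polynomial in $n$ if and only if $p(n)$ is bounded.*

*Proof.* Theorems 3.4 and 4.5 cover the values $p\le n^{1/100}$. For larger $p$, consider the face on which $n-p-1$ given vertices are leaves attached to a fixed vertex. It is a copy of the traveling salesman polytope on $p+1$ vertices, whose extension complexity is $2^{\Omega(p)}$ by [16]. ∎

## 5 A Fixed-Parameter Algorithm

By Theorem 3.3, it is enough to find a small sufficient family of long cycles. The main step is to minimize $g$. Part of the next statement is a weighted form of Lemma 7.1 of [1].

**Proposition 5.1** *If $G$ has a long cycle, then $g$ is minimized over the long cycles by a cycle $C$ of one of the following types:*

- *$C$ is a fundamental cycle of $T$;*
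- *$|C|\le2p-2$, and the smallest subtree $T_C$ of $T$ containing $V(C)$ has at most $2p^2$ edges.*

*Proof.* Among the connected spanning unicyclic subgraphs whose cycle is long, choose one of minimum weight. Subject to this, choose it with as many edges of $T$ as possible. Call it $U$, and let $C$ be its cycle. Then $C$ minimizes $g$, and $w(U)=w(T)+g(C)$. Also $U\setminus C\subseteq T$, since some minimum forest rooted at $V(C)$ lies in $T$. If $U\supseteq T$, we are in the first case.

Otherwise let $f\in T\setminus U$. It joins two different trees of $U\setminus C$. So it lies on a path $R$ of $T$ that joins two vertices of $C$, has no inner vertex on $C$, and is contained in $U+f$. The ends of $R$ split $C$ into two paths $A$ and $B$, with $|A|\ge|B|$.

The path $B$ has an edge $e$ joining the two components of $T-f$. Then $e\notin T$ and $w_e\ge w_f$. The graph $U+f-e$ is connected and unicyclic, with cycle $A\cup R$. It is no heavier than $U$ and has more edges of $T$. So $A\cup R$ is not long. This gives $|A|\le p-1$, and thus $|C|\le2p-2$.

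Finally, let $e'\in C\setminus T$. By Proposition 3.1, $w(T+e')\le w(U)$. By the choice of $U$, the fundamental cycle of $e'$ is not long. So consecutive vertices of $C$ are at distance less than $p$ in $T$, and $|T_C|\le2p^2$. ∎

We use two standard tools.

- For a set of size $n$, one can construct in time $p^{O(p)}n^{O(1)}$ a family of subsets with the following property [7]. For all disjoint $A,B$ with $|A|\le2p$ and $|B|\le2p^2$, some member contains $A$ and avoids $B$.
- Given a graph with real vertex and edge weights and a partition of its vertices, one can find in time $2^{O(\ell)}n^{O(1)}$ a minimum weight cycle of length $\ell$ through a given vertex that uses at most one vertex of each part. This is color-coding [2], with the colors assigned to the parts.

**Theorem 5.2** *For arbitrary weights, $p\ge2$ and $k\ge1$, one can deterministically find a minimum weight vertex of $P(G,p,k)$, or decide that there is none, with $p^{O(p)}n^{O(1)}$ arithmetic operations and comparisons.*

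*Proof.* We first find a long cycle minimizing $g$. The long fundamental cycles of $T$ are taken as candidates.

Further candidates are produced for each vertex $r$, each length $\ell$ with $p<\ell\le2p-2$, and each member $H$ of the above family of subsets of $T$. Root $T$ at $r$. The *prize* of a vertex $v$ is the weight of the first edge of $H$ on the path from $v$ to $r$, or zero if there is no such edge. Consider the cycles $C'$ of length $\ell$ through $r$ that use at most one vertex of each component of $T-H$. Compute one minimizing $w(C')-\mathrm{prize}(V(C'))$.

For any such $C'$, the $\ell-1$ edges defining the prizes of its vertices other than $r$ are distinct. Deleting them from $T$ leaves a forest rooted at $V(C')$. Hence

$$g(C')\le w(C')-\mathrm{prize}(V(C')). \tag{13}$$

Now let $C$ be an optimal cycle of the second type in Proposition 5.1. Let $T\setminus A$ be a minimum forest rooted at $V(C)$, where $A\subseteq T$. Then $|A|=|C|-1$, $\ A\subseteq T_C$, and $g(C)=w(C)-w(A)$.

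Some member $H$ satisfies $H\cap T_C=A$. Take this $H$, a vertex $r$ of $C$, and $\ell=|C|$. The vertices of $C$ lie in distinct components of $T-H$. Their paths to $r$ lie in $T_C$, so their prizes add up to $w(A)$. By (13), the cycle computed for this choice has $g$-value at most $g(C)$. So the best candidate is optimal, and there is no candidate only if there is no long cycle.

Apply this procedure to $G[S]$ for each cluster $S$. The tree $T[S]$ is a minimum spanning tree of $G[S]$. Hence $\kappa_t$ and $g$ take the same values in $G[S]$ as in $G$ on the cycles inside $S$. The at most $2n-1$ cycles found therefore form a sufficient family. Proposition 3.2 and Theorem 3.3 give an optimal network. ∎

## 6 Conclusion and further research

The convex hull of the networks with unicyclic components has been described exactly, for any family of allowed cycles. Under a girth constraint, its extension complexity on $K_n$ is $n^{\Theta(p)}$ for $p_0\le p\le n^{1/100}$. The design problem is nevertheless fixed-parameter tractable in $p$.

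Several questions remain. Our descriptions use additional variables, and we do not list the facets in the original space. For $p>n^{1/100}$ we only have the lower bound $2^{\Omega(p)}$. We also do not know whether the factor $p^{O(p)}$ in Theorem 5.2 can be replaced by $2^{O(p)}$, or whether the lower bound extends to semidefinite formulations.
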